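# INCOHERENT NOISE AND A SHARP BATCH-SIZE CEILING IN ONE-STEP FEATURE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite-batch gradient can teach a network a task that the exact population gradient cannot. We prove this for one ordinary gradient step of a two-layer network on Gaussian inputs with two covariance spikes. One spike carries the task, and a stronger one is weakly correlated with it. The population step aligns no neuron with the teacher at any learning rate, and in an explicit region its best test risk is that of linear regression. With a small fresh batch, neuron-specific noise cancels the stronger spike in a few rows, and the test risk tends to zero. This benefit ends at a sharp *upper* threshold on the batch size, which we determine with its constant. Inside the critical window, one Gaussian batch statistic decides between perfect prediction and failure, and the successful batches are those with the weaker coherent signal. Replacing the update by its usual rank-one approximation destroys the effect. The results are asymptotic and concern a single step with a sigmoidal activation.

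## 1 INTRODUCTION

One-step theory usually asks how large a batch must be for the empirical gradient to resemble the population gradient. This presumes that the population gradient is the better update. Under anisotropic inputs, however, it can push every neuron in the same wrong direction. Sampling noise then matters because it makes the neurons differ.

Anonymous (2026) study the first step under spiked covariance $\Sigma$ with task direction $\xi$. They introduce
$$A=\frac{\xi^\top\Sigma^2\xi}{\xi^\top\Sigma\xi},\qquad H=\frac{\xi^\top\Sigma^3\xi}{\xi^\top\Sigma\xi},$$
and show that a batch of size $m\gg H/A^2$ reproduces the population overlap. At $m\asymp H/A^2$ their limit law contains a coherent fluctuation, shared by all rows, and an *incoherent energy* that does not contribute to coherent alignment. They make no claim about test risk. We ask whether the incoherent energy can be what learns the task, so that resolving the gradient too well is harmful. It can, and we locate the batch size at which it stops doing so.

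Two spikes suffice. The teacher lies essentially along a spike of variance $\lambda_2$ and has a small correlation $u$ with a nuisance spike of variance $\lambda_1$. In the population update, the nuisance outweighs the task by the factor $\Lambda=\lambda_1u/\lambda_2\gg1$. A finite batch perturbs the nuisance coefficient almost independently in each of the $k$ rows. The network thus gets $k$ attempts to cancel that coefficient to relative precision $1/\Lambda$. Some attempts succeed as long as the batch is smaller than
$$m_{\rm ceil}=\frac{2\nu\,(m_2-m_1^2)}{m_1^2m_*^2}\cdot\frac1{u^2}\cdot\log\frac k\Lambda . \tag{1}$$
The activation constants are defined in Section 2. The product $\nu(m_2-m_1^2)$ is the coefficient of the incoherent energy, and $u^{-2}\sim H/A^2$ whenever the nuisance spike dominates $A$.

For a concrete case, take a tanh teacher and network, $\lambda_1=n^{4/5}$, $\lambda_2=n^{1/2}$, and $\xi\propto\gamma_2+n^{-1/5}\gamma_1$, where $\gamma_1,\gamma_2$ are the spike directions. Then $m_{\rm ceil}\asymp n^{1/10}\log n$. Every batch size between $n^{0.01}$ and $0.99\,m_{\rm ceil}$ gives vanishing risk. No batch size from $1.01\,m_{\rm ceil}$ to infinity improves asymptotically on a linear predictor.

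The paper has four results.

**Population barrier.** We bound the test risk of the population step from below, uniformly over all learning rates and over readouts of up to superpolynomial norm.

**Sharp batch ceiling.** Below (1), one step followed by a fitted readout learns the teacher. Above (1), the population barrier applies.

**Critical all-or-nothing law.** In a window of relative width $(\log n)^{-1/2}$, the outcome is a threshold function of the coherent batch fluctuation.

**Necessity of incoherent noise.** With the same batch and only the coherent part of the update, learning fails below the ceiling too.

### 1.1 Related work

**One-step feature learning.** Ba et al. (2022) and Damian et al. (2022) show that a single step can outperform fixed features. Dandi et al. (2024a) find the minimum batch sizes needed to learn target directions. Moniri et al. (2024) and Cui et al. (2024) compute post-step risk from the rank-one structure of the update. In these works the useful directions come from the population signal. Here the population signal and the rank-one approximation both fail, while the actual update succeeds.

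**Structured gradients.** A spike aligned with the teacher helps learning (Ba et al., 2023). It is also known that anisotropy can misdirect gradients, with remedies based on normalization (Mousavi-Hosseini et al., 2023), preconditioning (Zhang et al., 2025), and spectral updates (Braun et al., 2026). Sonthalia et al. (2025) isolate a neuron-dependent gradient term along the data spike, which is the term exploited below. The closest work is Anonymous (2026), from which we take the network, its normalization, and the coherent–incoherent distinction. These last two papers control matrix norms and row averages. Our threshold is set by a vanishing fraction of rows.

**Benefits of finite samples.** Mini-batches can exceed the power of approximate population gradients in specially constructed models (Abbe et al., 2021). Reusing a batch across steps can overcome the information exponent (Dandi et al., 2024b). More data can also hurt near an interpolation threshold (Nakkiran, 2019). Our separation uses a standard network, one step, and a fresh batch, and the loss persists at infinite batch size. We know of no earlier sharp upper batch threshold for one-step prediction.

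## 2 PROBLEM SETUP AND TWO-SPIKE GEOMETRY

Limits are taken as $n\to\infty$ with $k/n\to\phi\in(0,\infty)$. Write $L=\log n$. The variable $G$ is standard Gaussian, with density $\varphi$ and distribution function $\Phi$. The orthonormal Hermite polynomials are $\mathrm{He}_j$. Positive constants $c,C$ may change from line to line.

### 2.1 Data and teacher

For orthonormal $\gamma_1,\gamma_2\in\mathbb R^n$, let
$$x\sim\mathcal N(0,\Sigma),\qquad \Sigma=I_n+\sum_{b=1}^2(\lambda_b-1)\gamma_b\gamma_b^\top,\qquad S=\frac{\xi^\top x}{\sqrt{\xi^\top\Sigma\xi}},\qquad y=\sigma^*(S).$$
The nuisance coordinate $N=\gamma_1^\top x/\sqrt{\lambda_1}$, the task coordinate $T=\gamma_2^\top x/\sqrt{\lambda_2}$, and the remaining bulk coordinates $z\in\mathbb R^{n-2}$ are independent standard Gaussians.

**Teacher class.** The fixed function $\sigma^*$ is odd and $C^1$, and it and its derivative grow at most polynomially. We assume $m_*:=\mathbb E\sigma^{*\prime}(G)\ne0$ and, by symmetry, take $m_*>0$. Oddness is natural because the networks below represent only odd functions. The teacher's energy in degrees at least $p$ is
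$$\mathcal E_p=\sum_{j\ge p}\big(\mathbb E[\sigma^*(G)\mathrm{He}_j(G)]\big)^2.$$
Thus $\mathcal E_3$ is the risk of the best linear predictor. Every $\mathcal E_p$ is positive for a nonpolynomial teacher.

### 2.2 Network and one-step update

**Network class.** The activation $\sigma$ is tanh, erf, or the centered logistic sigmoid. Put
$$m_1=\mathbb E\sigma'(G),\quad m_2=\mathbb E\sigma'(G)^2,\quad \varsigma^2=m_2-m_1^2,\quad \nu_\sigma=\mathbb E\sigma(G)^2,\quad \nu=\nu_\sigma+\mathbb E\sigma^*(G)^2 .$$

Let $s=\operatorname{tr}\Sigma$. Independently draw the rows $f_i\sim\mathcal N(0,I_n/s)$ of $F_0$ and the coefficients $a_i\sim\mathcal N(0,1)$. Define
$$U_i=f_i^\top x,\qquad g(x)=\frac1{\sqrt k}\sum_{i=1}^k a_i\sigma(U_i),\qquad R=y-g(x).$$
A subscript $\ell$ denotes evaluation at the $\ell$-th point of an independent iid batch of size $m$. One gradient step on the halved squared loss gives the matrix $F_1(\eta)$ with rows
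$$f_i+\frac{\eta a_i}{\sqrt k}\cdot\frac1m\sum_{\ell=1}^mR_\ell\,\sigma'(U_{i\ell})\,x_\ell . \tag{2}$$
For $m=\infty$, the average is replaced by the expectation over $x$. The initial prediction $g$ stays in the residual throughout.

### 2.3 Two-spike geometry

Assume $\mathbb E[ST]\to1$, and let
$$\lambda_b\asymp n^{\beta_b},\qquad u:=\mathbb E[SN]\asymp n^{-\mu/2},\qquad \Lambda:=\frac{\lambda_1u}{\lambda_2}\asymp n^{\tau},\qquad \tau=\beta_1-\beta_2-\frac\mu2,$$
with $u>0$. The standing conditions are
$$\mu>0,\qquad \tau>0,\qquad \beta_1+\mu<1,\qquad 2\beta_2+\mu>1. \tag{3}$$
The first two say that the nuisance barely affects the label but dominates the population update. The third makes the nuisance component of $g$ smaller than that of $y$. The fourth makes bulk noise negligible at batch size $u^{-2}$. Together they imply $1/2<\beta_1<1$, $0<\beta_2<\beta_1$, $\mu<1/2$, and $\tau<1$.

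Direct calculation gives $A=\lambda_1u^2+\lambda_2(1+o(1))$ and $H\sim\lambda_1^2u^2$. Hence
$$H/A^2\sim(u+\Lambda^{-1})^{-2}\to\infty,$$
and $H/A^2\sim u^{-2}$ when $\beta_1-\beta_2>\mu$. These geometries satisfy the fixed-rank assumptions of Anonymous (2026).

A batch sequence is **admissible** if $m\ge n^{\epsilon_0}\max\{1,n/\lambda_2^2\}$ for some fixed $\epsilon_0>0$. By (3), this includes all $m\ge u^{-2}$ and a polynomial range below $u^{-2}$.

Finally, $p$ denotes the smallest odd integer such that
$$2p\tau>1,\qquad p(1-\beta_2)>1. \tag{4}$$
In particular, $p=3$ when $\tau>1/6$ and $\beta_2<2/3$, as in the introductory example.

### 2.4 Prediction observables

For a first layer $F$ with rows $F_i$, define the best readout risk and the best row correlation:
$$\mathcal R(F)=\inf_{\|h\|_2\le n^{\log n}}\mathbb E_x\Big(y-\sum_ih_i\sigma(F_i^\top x)\Big)^2,\qquad \varrho(F)=\max_i|\operatorname{Corr}_x(F_i^\top x,S)|.$$

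The step **succeeds** if, for every fixed $\eta_0>0$ and $\eta=\eta_0\sqrt k/\lambda_2$,
$$\mathcal R(F_1(\eta))=o_p(1),\qquad \varrho(F_1(\eta))=1-o_p(1).$$
It **fails** if
$$\inf_{\eta\ge0}\mathcal R(F_1(\eta))\ge\mathcal E_p-o_p(1),\qquad \sup_{\eta\ge0}\varrho(F_1(\eta))=o_p(1).$$
Success or failure *on* a sequence of events means that the errors, multiplied by the indicators of those events, are $o_p(1)$. Failure allows the learning rate and readout to be chosen with full knowledge of the distribution, initialization, and batch.

All statements below are made under the assumptions of this section.

## 3 POPULATION PREDICTION BARRIER

### 3.1 Exact update and a criterion for failure

Set
$$(P_i,M_i,W_i)=\frac1m\sum_\ell R_\ell\,\sigma'(U_{i\ell})\,(N_\ell,T_\ell,z_\ell).$$
By (2), the updated preactivation of row $i$ is exactly
$$U_i+\frac{\eta a_i}{\sqrt k}\big(\lambda_1P_iN+\lambda_2M_iT+W_i^\top z\big). \tag{5}$$
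The task-to-nuisance ratio of the update is measured by
$$\kappa_i=\frac{\lambda_2}{\lambda_1|P_i|},$$
which does not depend on $\eta$.

**Proposition 3.1 (Readout barrier).** *For admissible $m$ and every fixed $c>0$, the step fails on the event*
$$\sum_{i=1}^k\kappa_i^{2p}\le e^{-c\sqrt L}. \tag{6}$$
*This remains true if every row has its own learning rate.*

Small row correlations alone would not imply the risk bound, since a readout can amplify small differences between neurons. Appendix B shows that the bulk parts of the initial rows limit this amplification.

### 3.2 Failure at every learning rate

**Theorem 3.2 (Population barrier).** *The population step fails. If $p=3$, then*
$$\inf_{\eta\ge0}\mathcal R(F_1(\eta))\to_p\mathcal E_3.$$

When $p=3$, the frozen features already attain this risk, so the exact gradient brings no asymptotic gain. The reason is that $P_i=m_1m_*u(1+o_p(1))$ in all rows simultaneously. Appendix C gives the proof.

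## 4 FINITE-BATCH PREDICTION

### 4.1 The batch ceiling

**Theorem 4.1 (Sharp batch ceiling).** *Let $m$ be admissible, define $m_{\rm ceil}$ by (1), and fix $\epsilon\in(0,1)$.*

*(i) If $m\le(1-\epsilon)m_{\rm ceil}$, the step succeeds.*

*(ii) If $(1+\epsilon)m_{\rm ceil}\le m\le\infty$, the step fails. If also $p=3$, then $\inf_\eta\mathcal R(F_1(\eta))\to_p\mathcal E_3$.*

For every nonpolynomial teacher in our class, $m_{\rm ceil}$ is therefore the exact upper threshold for vanishing risk throughout (3).

The range $H/A^2\ll m\le(1-\epsilon)m_{\rm ceil}$ contains admissible batches. There, Theorem 4.1 of Anonymous (2026) shows that the empirical and population overlap energies at the onset learning rate agree to leading order. Their attainable risks nevertheless differ by a constant.

**Corollary 4.2 (Fitted readout).** *In case (i), take $\eta=\eta_0\sqrt k/\lambda_2$ and an independent sample of size $m_{\rm R}$ with $m_{\rm R}/\log k\to\infty$. Least squares over $\|h\|_1\le(m_{\rm R}/\log k)^{1/8}$ has test risk $o_p(1)$.*

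### 4.2 Critical window

Define the coherent fluctuation and the scaled distance to the ceiling:
$$Z_n=\sqrt{\frac m\nu}\Big(\frac1m\sum_\ell R_\ell N_\ell-m_*u\Big),\qquad \Delta_n=\frac{m_*u}{\sqrt\nu}\big(\sqrt m-\sqrt{m_{\rm ceil}}\big).$$

**Theorem 4.3 (Critical all-or-nothing law).** *Suppose $\Delta_n\to\Delta\in\mathbb R$. Then $Z_n\Rightarrow Z\sim\mathcal N(0,1)$. The step succeeds on $\{Z_n<-\Delta\}$, whose probability tends to $\Phi(-\Delta)$, and fails on its complement. If $p=3$, then*
$$\Big(Z_n,\ \inf_{\eta\ge0}\mathcal R(F_1(\eta))\Big)\Rightarrow\big(Z,\ \mathcal E_3\mathbf 1\{Z>-\Delta\}\big).$$

Let $v=\mathbb E[xS]$. Since $v^\top x/\sqrt H-N\to0$ in $L^2$, the statistic $Z_n$ is asymptotically the standardized batch mean of $R\,v^\top x$. This is the statistic that drives coherent alignment in the critical law of Anonymous (2026). At the ceiling, a larger value is harmful, because it leaves the incoherent noise more to cancel.

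### 4.3 Removing the incoherent noise

The usual rank-one approximation replaces $\sigma'(U_{i\ell})$ in (2) by $m_1$. It retains the batch and its coherent fluctuation.

**Proposition 4.4 (Coherent noise is insufficient).** *For every admissible $m\le m_{\rm ceil}$, the rank-one approximation of the step fails.*

Appendices D–F prove the results of this section.

## 5 DISCUSSION AND LIMITATIONS

The resolution scale describes a typical row, whereas prediction depends on the best rows. This accounts for the logarithm in (1). Heuristically, $P_i$ is Gaussian with mean $m_1m_*u$ and row-to-row variance $\nu\varsigma^2/m$. For $m$ near the ceiling, the expected number of rows with $|P_i|\lesssim\lambda_2/\lambda_1$ is then $(k/\Lambda)^{1-m/m_{\rm ceil}+o(1)}$.

The second spike keeps the task visible at batch sizes far below $n$. With a single spike, $H/A^2\to\infty$ places the teacher essentially in the bulk, and our theorems do not cover that case.

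The lower bound uses saturation of the activation and the readout cap $n^{\log n}$. We do not treat ReLU, biases, or further gradient steps. We report no experiments. The exponents in (3) are small, so convergence to the limits may be slow.

## 6 CONCLUSION

Under anisotropic inputs, one-step feature learning can have a maximum useful batch size. Below it, incoherent sampling noise frees a few neurons from a dominant nuisance direction, and those neurons suffice to learn the teacher. Above it, the empirical gradient is accurate enough to inherit the failure of the population gradient.

## A GAUSSIAN TOOLS AND UNIFORM ESTIMATES

We write "whp" for "with probability tending to one". Besides standard concentration inequalities, we use two published results.

**Moderate deviations (Feller, 1943).** Let $\Xi$ be a sum of independent centered variables, each bounded in modulus by $\epsilon_n$, with $\operatorname{Var}\Xi=1$. If $\epsilon_n(1+r_n)^3\to0$, then $\mathbb P(\Xi>r)/\Phi(-r)\to1$ uniformly for $0\le r\le r_n$.

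**Isoperimetry (Borell, 1975).** If a Borel set has standard Gaussian measure $\Phi(q)$, its Euclidean $r$-neighborhood has measure at least $\Phi(q+r)$.

**Activation facts.** Each of the three activations is odd, satisfies $|\sigma|\le1$, and has bounded derivatives of every order. For $r>0$,
$$|\sigma(\infty)-\sigma(r)|\le Ce^{-r},\qquad -\sigma''(r)\ge cre^{-r^2}. \tag{7}$$
Moreover, $\sigma'(r)=\int\cos(\theta r)\pi(\theta)\,d\theta$ with $\pi$ positive and exponentially decaying. Indeed, $\pi$ is Gaussian for erf and a rescaling of $\theta/\sinh\theta$ for the other two. Therefore
$$\mathbb E\sigma^{(2j+1)}(G)=(-1)^j\int\theta^{2j}e^{-\theta^2/2}\pi(\theta)\,d\theta\ne0, \tag{8}$$
so no odd Hermite coefficient of $\sigma$ vanishes.

**Teacher and residual.** Since $\mathbb E[ST]\to1$, the Hermite expansion gives $\|\sigma^*(S)-\sigma^*(T)\|_2\to0$. Given $(F_0,x)$, the prediction $g(x)$ is centered Gaussian with variance at most one. Hence $\|R\|_q\le Cq^C$ for $q\ge2$, with the norm taken over all randomness.

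**Initialization.** Write $U_i=b_i^0N+t_i^0T+w_i^{0\top}z$. Then $b_i^0\sim\mathcal N(0,\lambda_1/s)$, $t_i^0\sim\mathcal N(0,\lambda_2/s)$, and $w_i^0\sim\mathcal N(0,I_{n-2}/s)$, where $s=n+O(\lambda_1)$. A union bound gives, whp,
$$\max_i|b_i^0|\le L\sqrt{\lambda_1/n},\qquad \max_i|t_i^0|\le L\sqrt{\lambda_2/n},\qquad \max_{i,j}\big|w_i^{0\top}w_j^0-\mathbf 1_{i=j}\big|\le n^{-c}. \tag{9}$$

**Task and bulk updates.** For finite $m$, we have $\max_i|M_i|\le Cm^{-1}\sum_\ell|R_\ell T_\ell|=O_p(1)$. The matrix with rows $z_\ell$ has operator norm $O_p(\sqrt m+\sqrt n)$, and $\sum_\ell R_\ell^2=O_p(m)$. Thus $\max_i\|W_i\|=O_p(1+\sqrt{n/m})$. For $m=\infty$, Bessel's inequality gives $M_i^2+\|W_i\|^2\le C\,\mathbb E_xR^2=O_p(1)$. For every admissible batch it follows that, whp,
$$\max_i|M_i|\le L,\qquad \max_i\|W_i\|\le n^{-c}\lambda_2. \tag{10}$$

## B PROOF OF THE READOUT BARRIER

We prove Proposition 3.1 deterministically from (6), (9), and (10). Call a quantity *negligible* if it is $O(L^{-r})$ for every fixed $r$. By (6), $\max_i\kappa_i$ is negligible.

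Put $e_i=\eta a_i\lambda_1P_i/\sqrt k$. Write (5) as $b_iN+t_iT+w_i^\top z$, and let $\sigma_i$ be the corresponding feature. Then
$$b_i=b_i^0+e_i,\qquad |t_i-t_i^0|\le L\kappa_i|e_i|,\qquad \|w_i-w_i^0\|\le n^{-c}\kappa_i|e_i|. \tag{11}$$
All estimates below are uniform over $(e_i)\in\mathbb R^k$. This covers arbitrary row-dependent learning rates.

**Row correlations.** By (11), $|t_i|=o(1)(1+|e_i|)$, while $\max\{|b_i|,\|w_i\|\}\ge(1+|e_i|)/4$. Every row therefore has correlation $o(1)$ with $T$. The same holds for $S$, since $\|S-T\|_2\to0$.

**Saturated rows.** Fix a value of $N$ with $|N|\ge L^{-6}$. Call row $i$ *saturated* if $|e_i|>L^5$ and $|e_iN|\ge L^4$. For such a row,
$$|b_iN|\ge\tfrac12|e_iN|,\qquad L^2(|t_i|+\|w_i\|)\le L^2(2+2L\kappa_i|e_i|)\le\tfrac14|e_iN|.$$
If $|T|\le L^2$ and $|w_i^\top z|\le L^2\|w_i\|$, the preactivation thus has the sign of $e_iN$ and modulus at least $L^4/4$. Each of these two conditions is violated with probability at most $2e^{-L^4/2}$.

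By (7), $\sigma_i$ is within $e^{-L^3}$ of the constant $\sigma(\infty)\operatorname{sgn}(e_iN)$. This holds in $L^2(T,z)$, and also in $L^2(z)$ for each fixed $|T|\le1$. An allowed readout has $\|h\|_1\le\sqrt k\,e^{L^2}$. Hence, at fixed $N$, any set of saturated rows contributes a constant plus a negligible error.

**The readout is small on the remaining rows.** Let $\hat y=\sum_ih_i\sigma_i$. We may assume its risk is at most $\mathbb Ey^2$, so that $\|\hat y\|_2\le C$. Define
$$I=\{i:|e_i|\le L^5\}\subset I'=\{i:|e_i|\le L^{10}\}.$$
Fix $N\in[L^{-6},2L^{-6}]$ and $|T|\le1$. Every row outside $I'$ is saturated.

Within $I'$, (9) and (11) show that the unit vectors $\hat w_i=w_i/\|w_i\|$ have pairwise inner products $O(n^{-c})$. For a sufficiently large fixed odd $d$, diagonal dominance gives
$$\big[(\hat w_i^\top\hat w_j)^d\big]_{i,j\in I'}\succeq\tfrac12\,\mathrm{Id}.$$
This is the Gram matrix of the functions $\mathrm{He}_d(\hat w_i^\top z)$. Such high-degree near-orthogonality is a familiar device in random-feature lower bounds (Ghorbani et al., 2021).

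The degree-$d$ Hermite component of $\sigma_i$, as a function of $z$, is $\alpha_i\mathrm{He}_d(\hat w_i^\top z)$, where
$$\alpha_i=\mathbb E_G\big[\sigma(b_iN+t_iT+\|w_i\|G)\,\mathrm{He}_d(G)\big].$$
Uniformly over $i\in I$, we have $b_iN+t_iT\to0$ and $\|w_i\|\to1$. Thus $|\alpha_i|\ge c$ by (8). Projecting $\hat y$ onto degree $d$ yields
$$\|\hat y\|_{L^2(z)}\ge\Big(\tfrac12\sum_{i\in I'}h_i^2\alpha_i^2\Big)^{1/2}-1\ge c\|h_I\|_2-1 .$$
The chosen rectangle of values $(N,T)$ has probability at least $cL^{-6}$. Integrating over it gives
$$\|h_I\|_2\le CL^3. \tag{12}$$

**High teacher degrees are absent.** Now fix $|N|\ge1/L$. Every row outside $I$ is saturated. Let $\Pi$ be the orthogonal projection in $L^2(T,z)$ onto the closed span of $\{\mathrm{He}_j(T):j\ge p\}$.

The $p$-th derivative of $T\mapsto\mathbb E_z\sigma_i$ is bounded by $C|t_i|^p$. Differentiating its Hermite series shows that $\|\Pi\sigma_i\|\le C|t_i|^p$. Moreover,
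$$\sum_{i\in I}t_i^{2p}\le CkL^{2p}(\lambda_2/n)^p+CL^{12p}\sum_i\kappa_i^{2p},$$
which is negligible by (4) and (6). Cauchy–Schwarz and (12) give $\|\Pi\hat y\|=o(1)$, uniformly for $|N|\ge1/L$. Since $\|\Pi\sigma^*(T)\|^2=\mathcal E_p$,
$$\mathbb E_x\big(\sigma^*(T)-\hat y\big)^2\ge\mathbb P(|N|\ge1/L)\,\big(\mathcal E_p-o(1)\big)=\mathcal E_p-o(1).$$
Replacing $\sigma^*(T)$ by $y$ costs $o(1)$. ∎

## C POPULATION AND LARGE-BATCH GRADIENTS

**Population nuisance coefficient.** Let $P_i^\infty$ denote $P_i$ at $m=\infty$. Integration by parts in $N$ gives
$$P_i^\infty=u\,\mathbb E_x[\sigma^{*\prime}(S)\sigma'(U_i)]+b_i^0\,\mathbb E_x[R\sigma''(U_i)]-\frac1{\sqrt k}\sum_ja_jb_j^0\,\mathbb E_x[\sigma'(U_j)\sigma'(U_i)].$$
On (9), the covariance matrix of $(S,U_i)$ tends to the identity uniformly in $i$. Since $\sigma'$ is Lipschitz, the first expectation tends uniformly to $m_*m_1$.

The second term is uniformly $O_p(L\sqrt{\lambda_1/n})$. Given $F_0$, the third is centered Gaussian with variance at most $CL^2\lambda_1/n$, so its largest modulus over $i$ is $O_p(L^2\sqrt{\lambda_1/n})$. Both are $o_p(u)$ by (3). Therefore
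$$\max_i|P_i^\infty-m_1m_*u|=o_p(u).$$

**Large batches.** Apply the Marcinkiewicz–Zygmund inequality conditionally on $(F_0,a)$ and then integrate. For $q\ge2$,
$$\|P_i-P_i^\infty\|_q\le C\sqrt{q/m}\,\|RN\|_q\le Cq^Cm^{-1/2}.$$
Take $q=L$, so that $k^{1/q}=O(1)$. Then $\max_i|P_i-P_i^\infty|=O_p(L^Cm^{-1/2})$.

Consequently there is a constant $C_0\ge2$ such that, whenever $u^{-2}L^{C_0}\le m\le\infty$, whp every $\kappa_i$ is at most $C/\Lambda$. By (4), $\sum_i\kappa_i^{2p}\le n^{-c}$. Proposition 3.1 shows that the step fails throughout this range.

**Attaining the linear risk.** At $\eta=0$, take $h_i=m_*s\,t_i^0/(m_1k\lambda_2)$, which has $\|h\|_2=o_p(1)$. For fixed $x$, integration by parts in $f_i$ gives
$$\mathbb E_{F_0}\sum_ih_i\sigma(U_i)=\frac{m_*}{m_1}\,T\;\mathbb E_G\,\sigma'\big(\|x\|G/\sqrt s\big).$$
The variance over $F_0$ is at most $Cs/(k\lambda_2)\to0$. Also $\|x\|^2/s\to_p1$, since its variance is $2\operatorname{tr}(\Sigma^2)/s^2\to0$. The predictor therefore converges in mean square to $m_*T$, and
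$$\mathcal R(F_0)\le\mathcal E_3+o_p(1). \tag{13}$$
This completes the proof of Theorem 3.2. ∎

## D DECOUPLING THE INITIAL PREDICTION

From now on, $m$ is admissible and $m\le u^{-2}L^{C_0}$. By (3), both $m\lambda_1/n$ and $m^2/k$ are $O(n^{-c})$.

Let $X\in\mathbb R^{m\times n}$ be the batch matrix, and define
$$\Gamma=XX^\top/s,\qquad \Psi=k^{-1/2}[\sigma(U_{i\ell})]_{\ell,i},\qquad \mathbf g=(g(x_\ell))_\ell=\Psi a .$$
Given $X$, the vectors $Xf_i$ are iid $\mathcal N(0,\Gamma)$. The quantities $P_i,M_i,W_i$, and $Z_n$ are functions of $(X,F_0,\mathbf g)$.

**Lemma D.1 (Decoupling).**

*(a) Whp, $\|\Gamma-I_m\|_F\le n^{-c}$.*

*(b) The law of $(X,F_0,\mathbf g)$ is within $o(1)$ in total variation of the **decoupled law**, under which $\mathbf g\sim\mathcal N(0,\nu_\sigma I_m)$ is independent of $(X,F_0)$.*

*(c) Fix $J$. If distinct indices $i_1,\dots,i_J$ are functions of $(X,F_0,\mathbf g)$, then $(a_{i_1},\dots,a_{i_J})\Rightarrow\mathcal N(0,I_J)$ under the original law.*

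*Proof.* Part (a) follows by Markov's inequality from
$$\mathbb E\|\Gamma-I_m\|_F^2=m(m+1)\operatorname{tr}(\Sigma^2)/s^2\le Cm^2\lambda_1^2/n^2 .$$

Because $\sigma$ is odd with bounded derivatives, Gaussian interpolation gives
$$\big|\mathbb E[(\Psi\Psi^\top)_{\ell r}\mid X]-\nu_\sigma\mathbf 1_{\ell=r}\big|\le C\,|\Gamma_{\ell r}-\mathbf 1_{\ell=r}|.$$
Each entry of $\Psi\Psi^\top$ has conditional variance at most $1/k$. Hence $\|\Psi\Psi^\top-\nu_\sigma I_m\|_F=o_p(1)$. Given $(X,F_0)$, we have $\mathbf g\sim\mathcal N(0,\Psi\Psi^\top)$. Whp its relative entropy with respect to $\mathcal N(0,\nu_\sigma I_m)$ is at most $C\|\Psi\Psi^\top-\nu_\sigma I_m\|_F^2$. Pinsker's inequality proves (b).

Given $(X,F_0,\mathbf g)$, the vector $a$ is Gaussian with mean $\Psi^\top(\Psi\Psi^\top)^{-1}\mathbf g$ and covariance $I_k-\Psi^\top(\Psi\Psi^\top)^{-1}\Psi$. Each column of $\Psi$ has norm at most $\sqrt{m/k}$, and $\|\mathbf g\|=O_p(\sqrt m)$. Thus the entries of the mean are uniformly $O_p(m/\sqrt k)$, and those of the covariance are uniformly within $O_p(m/k)$ of the identity. This proves (c). ∎

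**A typical batch.** Under the decoupled law, the weights $\omega_\ell=R_\ell N_\ell$ are iid. They have mean $m_*u$, second moment $\nu+O(u^2)$, and bounded moments of each fixed order. Lyapunov's theorem gives
$$Z_n\Rightarrow\mathcal N(0,1), \tag{14}$$
and Lemma D.1(b) transfers this to the original law.

Put $\bar\omega=m^{-1}\sum_\ell\omega_\ell$ and $\hat\nu=m^{-1}\sum_\ell\omega_\ell^2$. Since $m\ge n^{\epsilon_0}$, the Markov, Chebyshev, and Paley–Zygmund inequalities give, whp,
$$|\hat\nu-\nu|\le n^{-c},\qquad \max_\ell|\omega_\ell|\le m^{1/4},\qquad \#\{\ell:c\le|\omega_\ell|\le C\}\ge cm. \tag{15}$$

Similarly, $m^{-1}\sum_\ell R_\ell T_\ell\to_pm_*$, and whp $m^{-1}\sum_\ell R_\ell^2T_\ell^2\le C$. Conditionally on such $(X,\mathbf g)$, the variable $M_i$ is a $Cm^{-1/2}$-Lipschitz function of the standard Gaussian vector $\Gamma^{-1/2}Xf_i$. Its conditional mean is $m_1m_*+o_p(1)$. Gaussian concentration and a union bound give, under either law,
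$$\max_i|M_i-m_1m_*|=o_p(1). \tag{16}$$

## E THE PROBABILITY OF CANCELLATION

Work under the decoupled law, conditionally on $(X,\mathbf g)$ satisfying (15) and Lemma D.1(a). The normalized nuisance coefficients
$$\tilde P_i:=\sqrt{\frac m{\hat\nu\varsigma^2}}\,P_i=D+\Xi_i$$
are iid, where
$$D=m_1\bar\omega\sqrt{\frac m{\hat\nu\varsigma^2}},\qquad \Xi_i=\frac{1}{\sqrt{m\hat\nu\varsigma^2}}\sum_\ell\omega_\ell\{\sigma'(U_{i\ell})-m_1\}.$$
Set $D_0=\sqrt{2\log(k/\Lambda)}\asymp\sqrt L$. We need estimates on intervals that may be much shorter than the Berry–Esseen error.

**Lemma E.1 (Small intervals in the tail).** *Fix $\epsilon>0$. For large $n$, uniformly in $0<w\le1/L$:*

*(a) If $|D|\le D_0$, then $\mathbb P(|\tilde P_i|\le w)\ge cwL^{-1}e^{-D^2/2}-n^{-3}$.*

*(b) If $D\ge D_0+\epsilon$, then $\mathbb P(|\tilde P_i|\le w)\le CwL^3(\Lambda/k)e^{-\epsilon D_0/2}+Cn^{-3}$.*

*Proof.* We drop the row index.

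**Reduction to independent coordinates.** Let $\mathbb P_0$ be the law under which $(U_\ell)_\ell\sim\mathcal N(0,I_m)$. If $1+\delta_j$ are the eigenvalues of $\Gamma$, a Gaussian integral gives, for $|q|\le L$,
$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^q=\prod_j\frac{(1+\delta_j)^{(1-q)/2}}{\{1+(1-q)\delta_j\}^{1/2}}=\exp O\big(L^2\|\Gamma-I_m\|_F^2\big)\le2 .$$
Use Hölder's inequality with $q=L$ and with $q=1-L$. Since $r^{1-1/L}\le e^3(r+n^{-3})$ on $[0,1]$, every event $E$ satisfies
$$\mathbb P(E)\le C\{\mathbb P_0(E)+n^{-3}\},\qquad \mathbb P_0(E)\le C\{\mathbb P(E)+n^{-3}\}. \tag{17}$$
Under $\mathbb P_0$, the sum $\Xi$ has variance one and independent centered terms bounded by $Cm^{-1/4}$. Feller's theorem applies to both tails at distances $O(\sqrt L)$.

**Lower bound.** Both $\mathbb P_0(\tilde P\le0)$ and $\mathbb P_0(\tilde P>0)$ are at least $\frac12\Phi(-|D|)$. Write the first as $\Phi(q)$. Gaussian tail bounds give
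$$\varphi(q)\ge c\,\Phi(-|q|)\ge cL^{-1}e^{-D^2/2},$$
and in particular $|q|\le C\sqrt L$.

As a function of $(U_\ell)_\ell$, the variable $\tilde P$ is Lipschitz with constant $\|\sigma''\|_\infty/\varsigma$. Isoperimetry applied to $\{\tilde P\le0\}$ gives
$$\mathbb P_0(0<\tilde P\le w)\ge\Phi(q+cw)-\Phi(q)\ge cw\,\varphi(q),$$
where the last step uses $w(1+|q|)=o(1)$. With (17), this proves (a).

**Upper bound.** Choose $m'=\lfloor m/L^5\rfloor$ indices with $c\le|\omega_\ell|\le C$. Split $\Xi=\Xi'+\Xi''$, where $\Xi'$ contains these indices. Hoeffding's inequality gives $\mathbb P_0(|\Xi'|>1/L)\le2e^{-cL^3}$.

We claim that $\Xi'$ has density at most $CL^3$. By (7), $\sigma'(G)$ has a density whose $4/3$ power has integral
$$\int_0^\infty(2\varphi(r))^{4/3}|\sigma''(r)|^{-1/3}\,dr<\infty.$$
Its characteristic function $\chi$ therefore has an integrable fourth power, by Hausdorff–Young. Also $|\chi(\theta)|\le e^{-c\theta^2}$ for $|\theta|\le1$, and $|\chi(\theta)|\le1-c$ otherwise. Thus $\int|\chi|^{m'}\le C/\sqrt{m'}$. Hölder's inequality over the chosen indices gives
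$$\int\prod_\ell|\chi(\omega_\ell\theta)|\,d\theta\le C/\sqrt{m'}.$$
Fourier inversion and rescaling bound the density of $\Xi'$ by $C\sqrt{m/m'}\le CL^3$, as claimed.

If $|\tilde P|\le w$ and $|\Xi'|\le1/L$, then $\Xi''<-D_0-\epsilon/2$. Since $\operatorname{Var}\Xi''\in[1/2,1]$, Feller's theorem bounds the probability of this last event by
$$2\Phi(-D_0-\epsilon/2)\le(\Lambda/k)\,e^{-\epsilon D_0/2}.$$
Conditioning on $\Xi''$ and using the density bound gives
$$\mathbb P_0(|\tilde P|\le w)\le CwL^3(\Lambda/k)e^{-\epsilon D_0/2}+2e^{-cL^3}.$$
With (17), this proves (b). ∎

## F PROOF OF THE CEILING AND THE CRITICAL LAW

By (1), (15), and $u\sqrt m\le L^C$,
$$D=\frac{m_1}{\varsigma}\Big(m_*u\sqrt{m/\nu}+Z_n\Big)+o_p(1)=D_0+\frac{m_1}{\varsigma}(\Delta_n+Z_n)+o_p(1). \tag{18}$$
Fix $\epsilon>0$. We show that the step fails on $E^+=\{\Delta_n+Z_n\ge\epsilon\}$ and succeeds on $E^-=\{\Delta_n+Z_n\le-\epsilon\}$.

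### F.1 Failure above the ceiling

Work first under the decoupled law, conditionally on $(X,\mathbf g)$. On $E^+$, whp $D\ge D_0+c$. In the integral below, use Lemma E.1(b) for $r\le\Lambda/L$ and bound the probability by one elsewhere:
$$\begin{aligned}
k\,\mathbb E\min\{1,(\Lambda|\tilde P_i|)^{-2p}\}
&=k\int_1^\infty2p\,r^{-2p-1}\,\mathbb P(|\tilde P_i|\le r/\Lambda)\,dr\\
&\le CL^3e^{-cD_0}+Ckn^{-3}+k(L/\Lambda)^{2p}\le e^{-c\sqrt L}.
\end{aligned}$$
By Markov's inequality, whp the sum of these minima over all rows is at most $e^{-c\sqrt L/2}<1$. In particular, none of the minima equals one.

Since
$$\kappa_i=\frac{u\sqrt{m/(\hat\nu\varsigma^2)}}{\Lambda|\tilde P_i|}\le\frac{L^C}{\Lambda|\tilde P_i|}, \tag{19}$$
condition (6) holds whp on $E^+$. Lemma D.1(b) transfers this statement to the original law, and Proposition 3.1 gives failure.

### F.2 Cancellation below the ceiling

Call row $i$ *cancelled* if $\kappa_i\ge L$. By (19), this means
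$$|\tilde P_i|\le w:=\frac{u\sqrt{m/(\hat\nu\varsigma^2)}}{\Lambda L},$$
and $w\le1/L$ for large $n$. On $E^-$, the two expressions in (18) give $|D|\le D_0-c$ whp.

Under the decoupled law, the number of cancelled rows is conditionally binomial. By Lemma E.1(a), its mean is at least
$$cL^{-2}\,u\sqrt m\;e^{(D_0^2-D^2)/2}-o(1).$$
If $mu^2\ge1$, this diverges because $D_0^2-D^2\ge cD_0$. If $mu^2<1$, then $D=O_p(1)$, and it diverges in probability because $ue^{D_0^2/2}=k\lambda_2/\lambda_1\ge n^c$.

Hence, for every fixed $J$, whp on $E^-$ there are at least $J$ cancelled rows. By Lemma D.1(b), the same holds under the original law.

### F.3 A readout on the cancelled rows

Return to the original law. Put $\eta=\eta_0\sqrt k/\lambda_2$, $\bar\eta=\eta_0m_1m_*$, and $\bar\sigma(r)=\mathbb E\sigma(r+G)$.

**Approximation.** The functions
$$T\mapsto\mathbb E_{a\sim\mathcal N(0,1)}[\psi(a)\,\bar\sigma(\bar\eta aT)],\qquad \psi\text{ bounded and continuous}, \tag{20}$$
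are dense among odd square-integrable functions of $T$. To see this, let an odd $\zeta$ be orthogonal to all of them. Then $\mathbb E[\zeta(T)\bar\sigma(rT)]=0$ for every $r$. Differentiating at $r=0$ and using (8) gives $\mathbb E[\zeta(T)T^j]=0$ for all odd $j$. The even moments vanish by parity, so $\zeta=0$.

Fix $\delta>0$. Choose $\psi$ so that (20) is within $\delta$ of $\sigma^*(T)$ in root mean square. Then choose $J\ge\|\psi\|_\infty^2/\delta^2$.

**Selected rows.** Let $i_1,\dots,i_J$ index the $J$ smallest values of $|P_i|$, with ties broken by index. Lemma D.1(c) shows that their coefficients $a_{i_j}$ converge jointly to independent standard Gaussians. Whp on $E^-$, all these rows are cancelled.

By (5), (9), (10), and (16), their preactivations are then
$$w_{i_j}^{0\top}z+\bar\eta\,a_{i_j}T+o_p(1) \tag{21}$$
in mean square over $x$. The Gram matrix of the vectors $w_{i_j}^0$ tends to $I_J$ by (9).

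Take $h_{i_j}=\psi(a_{i_j})/J$ and set all other readout coefficients to zero. On $E^-$, the risk of this readout is $r_J(a_{i_1},\dots,a_{i_J})+o_p(1)$, where
$$r_J(\alpha)=\mathbb E\Big(\sigma^*(T)-\frac1J\sum_{j=1}^J\psi(\alpha_j)\,\sigma(G_j+\bar\eta\alpha_jT)\Big)^2$$
and $T,G_1,\dots,G_J$ are independent standard Gaussians.

The function $r_J$ is bounded and continuous. By the bias–variance decomposition, its mean under $\alpha\sim\mathcal N(0,I_J)$ is at most $\delta^2+\|\psi\|_\infty^2/J\le2\delta^2$. Markov's inequality gives
$$\limsup_n\mathbb P\big(E^-\cap\{\text{risk of }h>2\delta\}\big)\le2\delta,\qquad\text{with }\|h\|_1\le\|\psi\|_\infty. \tag{22}$$
Since $\delta$ is arbitrary, $\mathcal R(F_1(\eta))=o_p(1)$ on $E^-$.

By (21), row $i_j$ has absolute correlation $\bar\eta|a_{i_j}|/(1+\bar\eta^2a_{i_j}^2)^{1/2}+o_p(1)$ with $S$. Taking the maximum over $j$, and letting $J\to\infty$ after $n\to\infty$, gives $\varrho(F_1(\eta))=1-o_p(1)$ on $E^-$. The step therefore succeeds on $E^-$.

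### F.4 Final statements

**Theorem 4.1.** We have $u\sqrt{m_{\rm ceil}}\asymp\sqrt L$. In case (i), $\Delta_n\to-\infty$, so $E^-$ holds whp by (14). In case (ii), split the sequence according to whether $m\le u^{-2}L^{C_0}$. In that range $\Delta_n\to\infty$, so $E^+$ holds whp. Appendix C covers the remaining range. When $p=3$, (13) supplies the matching upper bound. ∎

**Corollary 4.2.** Condition on $F_1(\eta)$. The features are bounded, and $y$ has finite moments of all orders. Symmetrization and the maximal inequality for Rademacher sums show that all empirical second moments of $(y,\sigma_1,\dots,\sigma_k)$ are within $O_p(\sqrt{\log k/m_{\rm R}})$ of their means.

Empirical and true risks thus differ by $O_p((\log k/m_{\rm R})^{1/4})=o_p(1)$, uniformly on the stated $\ell_1$ ball. For every fixed $\delta$, this ball eventually contains the readout in (22). ∎

**Theorem 4.3.** Here $m\sim m_{\rm ceil}$, so (14) applies. It gives $\limsup_n\mathbb P(|\Delta_n+Z_n|<\epsilon)\le\epsilon$. Let $\epsilon\downarrow0$ in the conclusions for $E^+$ and $E^-$. For $p=3$, use (13) once more. ∎

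**Proposition 4.4.** For the rank-one update, $P_i=m_1\bar\omega$ in every row, and the proof of (10) is unchanged. By (14), the distribution function of $Z_n$ converges uniformly to $\Phi$. Hence, whp,
$$\sqrt{m/\nu}\,|\bar\omega|=\big|m_*u\sqrt{m/\nu}+Z_n\big|\ge1/L .$$
Since $u\sqrt m\le C\sqrt L$, every $\kappa_i$ is then at most $CL^{3/2}/\Lambda$. Condition (6) follows from (4), and the argument of Appendix B gives failure. ∎
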